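# Cover Times Determine the Regret of Adversarial Utility-based Dueling Bandits on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial utility-based dueling bandits in which two different arms can be compared only if they are adjacent in a known connected graph. For every such graph on $K$ arms and every horizon $T$, we prove that the minimax expected regret against an adaptive environment is, up to universal constants,
$$\min\{T,\ \sqrt{KT\ln K}+C^{1/3}T^{2/3}\}.$$
Here $C$ is, up to constants, the time that the best reversible random walk needs to cover the worst independent set of the graph. The upper bound is attained by VEX3, an extension of REX3 that updates each arm with its voltage in an electrical network. For oblivious environments the same formula holds up to logarithmic factors in $K$.

## 1. Introduction

In a utility-based dueling bandit, the learner plays two arms, earns their average reward, and observes only how they compare. Gajane, Urvoy and Clérot (2015) studied the adversarial version of this game. When the feedback is the difference of the two rewards, their REX3 algorithm has regret $O(\sqrt{KT\ln K})$.

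REX3 needs every duel to be available. But two rankers may be impossible to interleave, or new rankers may only be tested against the one in production. Reward differences add up along paths, so a missing duel can be replaced by a chain of available ones. What does this cost?

The update rule of REX3 suggests where to look. View the probability of each duel as the conductance of a wire, and send a unit current from the winner to the loser. The resulting voltages are exactly the REX3 estimates, and this description makes sense on any graph.

### Main contribution

We determine the minimax regret against adaptive environments, up to universal constants, for all connected comparison graphs and all horizons. The graph enters through one parameter $C$, a cover time defined in Section 2.3.

| Comparison graph | Minimax regret (capped at $T$) |
|---|---|
| Complete | $\sqrt{KT\ln K}$ |
| Complete minus one edge | $\sqrt{KT\ln K}+T^{2/3}$ |
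| Star | $(K\ln K)^{1/3}T^{2/3}$ |
| Square grid | $(K\ln^2K)^{1/3}T^{2/3}$ |
| Path | $K^{2/3}T^{2/3}$ |

The lower bounds use only binary rewards, so they apply to the finite win/tie/loss game.

### Outline

Section 2 reviews earlier work and defines the game. Section 3 describes VEX3. Section 4 states the upper and lower bounds, and Section 5 evaluates them on examples. Section 6 concludes. The longer proofs are in the appendices.

## 2. Previous Work and Notations

### 2.1 Unrestricted duels

REX3 draws $a$ and $b$ independently from a distribution $p$ and applies exponential weights to
$$\hat c=(x_a-x_b)\Big(\frac{e_a}{2p_a}-\frac{e_b}{2p_b}\Big).$$
Gajane et al. also prove an $\Omega(\sqrt{KT})$ lower bound. Zimmert and Seldin (2021) attain this rate against oblivious environments.

### 2.2 Restricted duels and partial monitoring

Di Castro, Gentile and Mannor (2011) studied the identification of a good arm from stochastic comparisons along the edges of a graph. Kirschner, Lattimore and Krause (2023) proposed graph-structured duels as an example of stochastic linear partial monitoring.

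For a fixed finite game, the classification of Bartók et al. (2014) gives the exponent of $T$. Di Gennaro, Eldowa and Cesa-Bianchi (2025) give adversarial upper bounds for linear partial monitoring in terms of game-dependent constants. To our knowledge, the minimax dependence on a general comparison graph has not been determined.

Gaussian widths of experimental designs are used for stochastic linear bandits by Wagenmaker, Katz-Samuels and Jamieson (2021). Maiti, Xu and Jamieson (2026) use them in lower bounds for non-adaptive best-arm identification. Our lower bound has to handle a design chosen adaptively by the learner.

### 2.3 Dueling bandits on a graph

Let $G$ be a connected graph on a set $V$ of $K\ge2$ arms, with independence number $\alpha$. The set $\mathcal A$ of allowed duels consists of the ordered pairs $(a,b)$ with $a=b$ or $a$ adjacent to $b$. A duel is *proper* if $a\ne b$.

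In round $t$, the environment chooses $x(t)\in[0,1]^V$ while the learner chooses $(a_t,b_t)\in\mathcal A$. The learner observes $\psi_t=x_{a_t}(t)-x_{b_t}(t)$. The regret is
$$\mathbb G_{max}-\mathbb G_{alg}=\max_i\sum_{t\le T}x_i(t)-\frac12\sum_{t\le T}\big(x_{a_t}(t)+x_{b_t}(t)\big).$$
An *adaptive* environment may use past duels to choose $x(t)$, and an *oblivious* one may not. The corresponding minimax expected regrets are $\mathcal R_T$ and $\mathcal R_T^{obl}$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

A *design* is a distribution $\pi$ on $\mathcal A$. Its Laplacian and energy are
$$L_\pi=\sum_{(a,b)}\pi(a,b)(e_a-e_b)(e_a-e_b)^\top,\qquad \mathcal E_\pi(x)=x^\top L_\pi x.$$
For a design whose support connects $V$, define the voltage vector $v_{ab}=L_\pi^+(e_a-e_b)$ and the effective resistance $R_\pi(a,b)=\mathcal E_\pi(v_{ab})$. We use the standard facts that $R_\pi$ is a metric and that
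$$\frac1{R_\pi(i,j)}=\min\{\mathcal E_\pi(f):f\in[0,1]^V,\ f_i=1,\ f_j=0\},\tag{1}$$
$$|v_{ab}(i)-v_{ab}(j)|\le R_\pi(i,j),\qquad \mathbb E_{(a,b)\sim\pi}\,v_{ab}v_{ab}^\top=L_\pi^+.\tag{2}$$

Let $\varphi^\pi\sim N(0,L_\pi^+)$ be the Gaussian free field. For nonempty $S\subseteq V$, put
$$C(S)=\inf_\pi\Big(\mathbb E\max_{i\in S}\varphi^\pi_i\Big)^2,\qquad H(S)=\inf_\pi\max_{i,j\in S}R_\pi(i,j),$$
with infima over connected designs. Our graph parameters are
$$C=\max_{I\text{ independent}}C(I),\qquad H=\max_{I\text{ independent}}H(I).$$
Both vanish exactly when $G$ is complete.

Ding, Lee and Peres (2012) proved that the cover time of a network is, up to universal constants, its total conductance times the squared expected maximum of its free field. Apply this to the walk observed only on $S$. It shows that $C(S)$ is, up to constants, the least expected time in which a reversible walk on $G$, started in $S$, visits all of $S$ and returns. Similarly, $H(S)$ is an optimized commute time. Our proofs use only the definitions.

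**Lemma 1.** *If $|S|\ge2$, then $H(S)\ge|S|/4$ and $|S|\ln|S|\lesssim C(S)\lesssim H(S)\ln|S|$. Moreover, $C(V)\lesssim C+K\ln K$.*

*Proof.* Since $\sum_i\mathcal E_\pi(e_i)\le2$, more than half of the arms in $S$ have $\mathcal E_\pi(e_i)\le4/|S|$. By (1), their pairwise resistances are at least $|S|/4$. Sudakov's inequality says that $n$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $\delta$ have expected maximum $\gtrsim\delta\sqrt{\ln n}$. This gives the lower bound on $C(S)$. The upper bound is the Gaussian maximal inequality.

For the last claim, take a maximal independent set $I$. Average a near-optimal design for $C(I)$ with the design that picks a uniform arm and duels it with an equal or adjacent arm of $I$. Every arm is then within resistance $2K$ of $I$, and the maximal inequality applies again. ∎

## 3. Voltage Exponential-weight Algorithm for Exploration and Exploitation

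VEX3 estimates the reward vector by $\psi_tv_{a_tb_t}$. The mean of this estimate is $L_\pi^+L_\pi x(t)$, which equals $x(t)$ up to a constant vector. For $\pi=p\otimes p$ we have $L_\pi=2(\operatorname{diag}p-pp^\top)$, and the estimate is $\hat c$ up to a constant vector.

Set
$$r=\sqrt{KT\ln K}+C^{1/3}T^{2/3},\qquad\gamma=r/T.$$
If $\gamma>1/8$, every strategy has regret $O(r)$, so assume $\gamma\le1/8$. We will repeatedly use
$$K\ln K\le\gamma r,\qquad \alpha\ln\alpha\lesssim C\le\gamma^2r.\tag{3}$$

**Anchors.** Fix a maximal independent set $I$. Give each arm an equal or adjacent *anchor* $\rho(i)\in I$. Fix a connected design $\pi^*$ with $(\mathbb E\max_I\varphi^{\pi^*})^2\le2C$. For a distribution $\nu$ on arms, let $\sigma[\nu]$ be the law of $(i,\rho(i))$ when $i\sim\nu$.

**Blocks.** Put $M=2\alpha^2\ln K$, and call $G$ *dense* if $\alpha\ge2$ and $M^{10}\le K$. Blocks serve only to replace a factor $\ln K$ by $\ln\alpha$ on dense graphs.

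Let $G'$ keep the edges of $G$ whose endpoints have the same anchor. Its independence number is at most $\alpha^2$. Given a positive distribution $p$ on the arms of a dense graph, choose $Z\subseteq V$ to maximize
$$\#\{\text{components of }G'-Z\}-M^7p(Z).\tag{4}$$
The *blocks* are the components of $G'-Z$. If $G$ is not dense, set $Z=V$, so that there are no blocks.

Write $p_A$ for $p$ conditioned on $A$. Let $\tilde p$ be the average of the $p_A$ over the blocks and, if it is nonempty, $Z$. This average has at most $M$ terms.

**The design.** Let $\pi'(a,b)=w_aw_b$ on $\mathcal A$, with $w>0$ chosen so that both marginals are $p$. To obtain $w$, minimize the coercive function $\frac12\sum_{\mathcal A}e^{s_a+s_b}-\langle p,s\rangle$ and put $w=e^s$. On the complete graph, $\pi'=p\otimes p$.

Let $\pi''$ be the design with marginals $p$ given by Lemma 3 below. If there are no blocks, let it consist of self-duels. VEX3 plays
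$$\pi=\frac{1-4\gamma}2(\pi'+\pi'')+\gamma\big(\pi^*+\sigma[\mathrm{unif}]+\sigma[p]+\sigma[\tilde p]\big).\tag{5}$$

**Splitting the estimate.** Define three linear maps that sum to the identity.

- $(P_1x)_i=x_{\rho(i)}$. On the complete graph, use $(P_1x)_i=\langle p,x\rangle$ instead.
- $(P_3x)_i=\langle p_A,x\rangle-x_{\rho(i)}$ for $i$ in a block $A$, and $P_3x=0$ on $Z$.
- $P_2=\mathrm{Id}-P_1-P_3$.

A vector $\xi$ in the range of $P_3$ has a constant value $\xi_A$ on each block $A$.

**Potentials.** Each part has a smooth convex potential $\Psi_k(y)\ge\max_iy_i$, quadratic forms $B_i^k$, and a seminorm $\|\cdot\|_{(k)}$. Let $c>0$ be a small universal constant.

The first potential uses the pseudometric $\sqrt{R_{\pi^*}(\rho(i),\rho(j))}$. By the majorizing measures theorem (Talagrand, 2014), there are successively finer partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots$ with $|\mathcal P_n|\le2^{2^n}$ and
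$$\max_i\sum_{n\ge0}2^{n/2}\Delta_{\mathcal P_n(i)}\lesssim\sqrt C.\tag{6}$$
Here $\mathcal P_n(i)$ is the cell containing $i$, and $\Delta$ denotes diameter.

Arrange the cells in a tree. A cell $D\in\mathcal P_n$ of positive diameter has its subcells in $\mathcal P_{n+1}$ as children, and has rate $\eta_D=c2^{n/2}\sqrt C/(r\Delta_D)$. A cell of diameter zero has its arms as leaves, and has rate $\eta_D=(\ln K)/r$. Assign the value $y_i$ to leaf $i$, and the value $\eta_D^{-1}\ln\sum_{D'}e^{\eta_D\,\mathrm{value}(D')}$ to a cell $D$ with children $D'$. Then $\Psi_1(y)$ is the value of the root. Fix an arm $o(D)$ in each cell and set
$$B^1_i(\xi)=\sum_{D\ni i}\eta_D(\xi_i-\xi_{o(D)})^2,\qquad\|\xi\|_{(1)}=\max_i\sum_{D\ni i}\eta_D\big(\max_D\xi-\min_D\xi\big).$$

The second potential is that of ordinary exponential weights. With $\eta_2=c(\ln K)/r$, set
$$\Psi_2(y)=\frac1{\eta_2}\ln\sum_ie^{\eta_2y_i},\qquad B^2_i(\xi)=\eta_2\xi_i^2,\qquad\|\xi\|_{(2)}=2\eta_2\|\xi\|_\infty.$$

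The third potential is present only for dense graphs. With $\eta_3=c(\ln\alpha)/r$ and $m=M^4$, set
$$\Psi_3(y)=\frac1{m\eta_3}\ln\sum_J\Big(\sum_{i\in J}e^{\eta_3y_i}\Big)^m,$$
where $J$ ranges over the nonempty independent sets of $G'$. Its forms and seminorm are
$$B^3_i(\xi)=\eta_3\Big[\xi_i^2+\big(8M^{-2}+2m\mathbf 1_{i\in Z}\big)\sum_A\xi_A^2\Big],\qquad\|\xi\|_{(3)}=4m\eta_3\|\xi\|_\infty.$$

> **Algorithm 1: VEX3**
>
> Start with $Y=0$. In each round:
> 1. Find $(y^k)$ attaining $\Psi(Y)=\min\{\sum_k\Psi_k(y^k):\sum_ky^k=Y\}$.
> 2. Let $p$ be the common value of the gradients $\nabla\Psi_k(y^k)$.
> 3. Form the design (5), draw $(a,b)\sim\pi$, and observe $\psi$.
> 4. Set $\beta_i^k=\mathbb E_{(a',b')\sim\pi}B_i^k(P_kv_{a'b'})$. Replace every entry of $\beta^1$ by its largest entry.
> 5. Update $Y\leftarrow Y+\psi v_{ab}+4\sum_k\beta^k$.

The minimum in step 1 exists. Indeed, $\Psi_k(y+s\mathbf 1)=\Psi_k(y)+s$, and a bound on $\sum_k\max y^k$ bounds the oscillation of every $y^k$. Each gradient is a positive probability vector.

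The variance bonuses follow EXP3.P (Auer et al., 2002) and Bartlett et al. (2008). Exponential weights along a chaining tree go back to Cesa-Bianchi and Lugosi (1999).

## 4. Analysis

### 4.1 Upper bound for VEX3

For a nonnegative quadratic form $F$ vanishing on constants, write $\tau(F)=\mathbb E_{(a,b)\sim\pi}F(v_{ab})$. By (2), this is the sum of the $K-1$ eigenvalues of $F$ relative to $\mathcal E_\pi$. Let
$$F_0(x)=\sum_ip_i(x_i-x_{\rho(i)})^2.$$

The design $\pi'$ earns exactly $\langle p,x\rangle$, so it has no exploration cost. The next lemma shows that it controls all but $O(\alpha)$ directions.

**Lemma 2.** *If $F\le F_0$ and $F\le\lambda\mathcal E_\pi$, then $\tau(F)\le4K+5\alpha\lambda$.*

*Proof.* Let $w_a^+=\sum_{b:(a,b)\in\mathcal A}w_b$. The kernel $Q(a,b)=w_b/w_a^+$ on $\mathcal A$ is self-adjoint in $L^2(p)$. By symmetry and the arithmetic-geometric mean inequality,
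$$\operatorname{tr}Q^2=\sum_{\mathcal A}\frac{w_aw_b}{w_a^+w_b^+}\le\sum_{\mathcal A}\frac{w_aw_b}{(w_a^+)^2}=\sum_a\frac{w_a}{w_a^+}\le\alpha.$$
The last inequality is familiar from feedback graphs (Mannor and Shamir, 2011). To see it, give arm $a$ an exponential clock of rate $w_a$. The arms that ring before all their neighbors form an independent set.

Hence at most $4\alpha$ eigenvalues of $Q$ exceed $1/2$. Consider the vectors that vanish on $I$ and are orthogonal to the corresponding eigenvectors. They form a subspace of codimension at most $5\alpha$, on which
$$F(x)\le\|x\|_{L^2(p)}^2\le2\langle x,(\mathrm{Id}-Q)x\rangle_{L^2(p)}=\mathcal E_{\pi'}(x)\le4\mathcal E_\pi(x).$$
By the Courant–Fischer theorem, at most $5\alpha$ relative eigenvalues exceed $4$. None exceeds $\lambda$. ∎

**Lemma 3.** *If $G$ is dense, then $p(Z)\le M^{-6}$, and there is a design $\pi''$ with both marginals $p$ such that, for all $x$,*
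$$\sum_{\text{blocks }A}\ \sum_{i\in A}p_i(x_i-\langle p_A,x\rangle)^2\le2M^8\mathcal E_{\pi''}(x).$$

**Theorem 1.** *Against every adaptive environment, VEX3 satisfies*
$$\mathbb E[\mathbb G_{max}-\mathbb G_{alg}]\lesssim\sqrt{KT\ln K}+C^{1/3}T^{2/3}.$$

Lemma 3 and Theorem 1 are proved in Appendix A.

### 4.2 Lower bounds for dueling bandit algorithms

Suppose the good arms form an independent set. Then every informative duel contains a bad arm and incurs constant regret. A two-point test along a voltage vector gives a first bound.

**Theorem 2.** *Even with i.i.d. binary reward vectors,*
$$\mathcal R_T^{obl}\gtrsim\min\{T,\ \sqrt{KT}+H^{1/3}T^{2/3}\}.$$

An adaptive environment can do more. It hides a free field in the mean rewards and, in each round, subtracts the posterior mean of that field given the learner's observations. The learner gains nothing from the field in expectation, while the best arm collects the maximum of the part that remains unknown.

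**Theorem 3.** *Even with binary rewards,*
$$\mathcal R_T\gtrsim\min\{T,\ \sqrt{KT\ln K}+C^{1/3}T^{2/3}\}.$$

Both theorems are proved in Appendix B. Together with Theorem 1 and Lemma 1, they give the main result.

**Corollary 1.** *For every connected graph with $K\ge2$ and every $T\ge1$,*
$$\mathcal R_T\asymp\min\{T,\ \sqrt{KT\ln K}+C^{1/3}T^{2/3}\},\qquad \frac{\mathcal R_T}{\sqrt{\ln K}}\lesssim\mathcal R_T^{obl}\le\mathcal R_T.$$

## 5. Examples

**Bounded diameter.** Given an independent set, choose one of its arms uniformly, then a uniform edge on a shortest path from that arm to a fixed root. Mixing this with any connected design shows that $H\lesssim\alpha\operatorname{diam}(G)^2$. By Lemma 1, graphs of bounded diameter have $C\asymp\alpha\ln\alpha$.

Thus $C\asymp1$ when a single edge is missing, and $C\asymp K\ln K$ for the star. If each edge is present independently with probability $1/2$, then $C\asymp\ln K\ln\ln K$ with high probability.

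**The path.** For $K\ge3$, the endpoints are nonadjacent and have resistance at least $(K-1)^2$ under every design. Under the uniform design on edges, the field is a Gaussian random walk with $K-1$ steps of variance $K-1$. Its expected maximum is $O(K)$, so $C\asymp K^2$.

**The square grid.** The uniform design has resistances $O(K\ln K)$, so $C\lesssim K\ln^2K$. For the converse, put $n=\lceil K^{1/4}\rceil$ and
$$f^i_j=\Big(1-\frac{\ln(1+\operatorname{dist}(i,j))}{\ln(1+n)}\Big)_+.$$
Every edge $(a,b)$ satisfies
$$\sum_i(f^i_a-f^i_b)^2\lesssim\sum_{d\le n}\frac{d}{(d\ln K)^2}\lesssim\frac1{\ln K}.$$
Under any design, half of the arms in a checkerboard class therefore have $\mathcal E_\pi(f^i)\lesssim1/(K\ln K)$. Among them we can choose $\gtrsim\sqrt K$ arms at pairwise distance at least $n$. By (1), their pairwise resistances are $\gtrsim K\ln K$. Sudakov's inequality gives $C\asymp K\ln^2K$.

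## 6. Conclusion

The REX3 estimate extends to any comparison graph as a voltage vector. With suitable potentials it is minimax optimal against adaptive environments, and the cost of the missing duels is determined by a cover time.

Two questions remain. The logarithmic gap for oblivious environments is open on general graphs. We also make no claim of computational efficiency, since VEX3 uses $\alpha$, $C$ and, on dense graphs, an enumeration of subsets.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 3

Every induced subgraph of $G'$ has at most $\alpha^2\le M$ components. Comparing $Z$ with the empty set in (4) gives $p(Z)\le M^{-6}$. Maximality also shows that any set $S$ whose removal disconnects a block has $p(S)\ge M^{-7}$.

Fix a block $A$ and a source $j\in A$. Give the edges of $A$ infinite capacity, and give each vertex $i\ne j$ capacity $M^7p_A(i)$. Join each $i\in A$ to a new sink by an arc of capacity $p_A(i)$.

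Consider a cut that removes the vertex set $S$. If $A\setminus S$ is disconnected, the cut has capacity at least $M^7p(S)\ge1$. Otherwise it must also remove all sink arcs of $A\setminus S$, and again has capacity at least $1$.

By the max-flow min-cut theorem, there is a random path from $j$ whose endpoint has law $p_A$, and which visits each $i\ne j$ with probability at most $M^7p_A(i)$. Take shortcuts until the path is induced. It then has at most $2\alpha\le M$ vertices.

Now draw $j\sim p$, using a trivial path if $j\in Z$. The path visits each $i$ with probability at most $2M^7p_i$. Give each orientation of an edge $e$ the mass $\Pr(e\in\text{path})/(4M^7)$. A path uses at most two edges at a vertex, so the mass leaving $i$ is at most $p_i$. Add self-duels to obtain a design $\pi''$ with marginals $p$.

By Jensen's inequality and Cauchy–Schwarz, the left side in the lemma is at most
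$$\mathbb E(x_{\rm start}-x_{\rm end})^2\le M\sum_{e=\{a,b\}}\Pr(e\in\text{path})(x_a-x_b)^2=2M^8\mathcal E_{\pi''}(x).\qquad∎$$

### A.2 Smoothness of the potentials

**Lemma 4.** *Let $q=\nabla\Psi_k$. For all $y,\xi$ and $i$,*
$$q_i(y+\xi)\le e^{\|\xi\|_{(k)}}q_i(y).\tag{7}$$
*If $\xi$ is in the range of $P_k$, then also*
$$\xi^\top\nabla^2\Psi_k(y)\xi\le\sum_iq_i(y)B_i^k(\xi).\tag{8}$$

*Proof.* Both claims are immediate for $k=2$.

For $k=1$, let $\bar\xi_D$ be the $q$-weighted mean of $\xi$ on $D$, and let $D_i$ be the child of $D$ containing $i$. The chain rule gives
$$\partial_\xi\ln q_i=\sum_{D\ni i}\eta_D(\bar\xi_{D_i}-\bar\xi_D),$$
which implies (7). Multiplying by $q_i\xi_i$ and summing gives
$$\xi^\top\nabla^2\Psi_1\xi=\sum_D\eta_D\sum_{i\in D}q_i(\bar\xi_{D_i}-\bar\xi_D)^2\le\sum_D\eta_D\sum_{i\in D}q_i(\xi_i-\xi_{o(D)})^2.$$

For $k=3$, rescale so that $\eta_3=1$. Define
$$W_J=\sum_{i\in J}e^{y_i},\qquad q_i^J=\mathbf 1_{i\in J}e^{y_i}/W_J,$$
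and draw $J$ with probability proportional to $W_J^m$. Then $q=\mathbb Eq^J$. Adding $\xi$ to $y$ multiplies each term of this expectation by at most $e^{(2m+2)\|\xi\|_\infty}$, which proves (7). Also,
$$\xi^\top\nabla^2\Psi_3\xi=\mathbb E\operatorname{Var}_{q^J}(\xi)+m\operatorname{Var}\langle q^J,\xi\rangle.$$
The first term is at most $\sum_iq_i\xi_i^2$.

For the second term, put $W^*=\max_JW_J$ and $s_J=1-W_J/W^*$. There are at most $K^{\alpha^2}=e^{M/2}$ sets $J$, so $\Pr(ms_J>u)\le e^{M/2-u}$. Hence
$$\mathbb Es_J^2\le(M/2+\sqrt2)^2/m^2\le M^2/m^2.$$

For a block $A$, let $W_A^*=\max_JW_{J\cap A}$. No edge of $G'$ joins different blocks, so $\sum_AW_A^*\le W^*$. Therefore
$$\sum_A\Big|\frac{W_{J\cap A}}{W_J}-\frac{W_A^*}{W^*}\Big|\le s_J+\sum_A\frac{W_A^*-W_{J\cap A}}{W^*}\le2s_J+q^J(Z).$$
Thus $\langle q^J,\xi\rangle$ is within $\|\xi\|_\infty(2s_J+q^J(Z))$ of a number that does not depend on $J$. It follows that
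$$m\operatorname{Var}\langle q^J,\xi\rangle\le\|\xi\|_\infty^2\big(8M^2/m+2mq(Z)\big).$$
Since $\|\xi\|_\infty^2\le\sum_A\xi_A^2$, this proves (8). ∎

### A.3 Sizes of the steps and bonuses

**Lemma 5.** *For a sufficiently small universal $c$, in every round and for every potential $k$ and duel $(a,b)$,*
$$\Psi_k(0)\lesssim r,\qquad\|P_kv_{ab}\|_{(k)}\le1,\qquad\|\beta^k\|_{(k)}\le1,\qquad\langle p,\beta^k\rangle\lesssim\gamma.$$

*Proof.* Write $F_k(x)=\sum_ip_i(P_kx)_i^2$ for $k=2,3$. By (5),
$$F_0\le\mathcal E_\pi/\gamma,\qquad R_\pi(i,\rho(i))\le K/\gamma,\qquad R_\pi\le R_{\pi^*}/\gamma.$$
Anchors have $R_{\pi^*}$-distance $O(C)$ by (6). Hence (3) gives $R_\pi(a,b)\lesssim r$ for all $a,b$.

*First potential.* The value $\Psi_1(0)$ is at most the largest sum of $\eta_D^{-1}\ln(\#\text{children of }D)$ along a branch. This is $O(r)$ by (6).

On a cell $D$, differences of entries of $P_1v_{ab}$ have both magnitude and second moment at most $\Delta_D^2/\gamma$, by (2). So $\|P_1v_{ab}\|_{(1)}$ and the entries of $\beta^1$ are at most
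$$\max_i\sum_{D\ni i}\frac{\eta_D\Delta_D^2}\gamma\lesssim\frac{cC}{\gamma r}\le c\gamma.$$
The constant vector $\beta^1$ has seminorm zero.

*Second potential.* We have $\Psi_2(0)=r/c$. Each entry of $P_2v_{ab}$ is an average of differences between arms with the same anchor, so it has magnitude at most $2K/\gamma$. By (3), the two seminorms are at most $4c$ and $8c^2$.

It remains to bound $\langle p,\beta^2\rangle=\eta_2\tau(F_2)$. By (3), it suffices to show that $\tau(F_2)\lesssim K+C/(\gamma\ln K)$. There are three cases.

- If $G$ is complete, then $F_2=\mathcal E_{\pi'}/2\le2\mathcal E_\pi$, so $\tau(F_2)\le2K$.
- If $G$ is neither complete nor dense, then $F_2=F_0$, and Lemma 2 gives $\tau(F_2)\lesssim K+\alpha/\gamma$. The inequality $K<M^{10}$ implies $\ln K\lesssim\ln\alpha$, so $\alpha\lesssim C/\ln K$.
- If $G$ is dense, then $F_2+F_3=F_0$. Lemma 3 bounds the block terms of $F_2$ by $8M^8\mathcal E_\pi$. The component $\sigma[\tilde p]$ of (5) bounds the terms in $Z$ by $p(Z)M\mathcal E_\pi/\gamma$. Lemma 2 gives $\tau(F_2)\lesssim K+\alpha M^8+\alpha M^{-5}/\gamma\lesssim K+1/(\gamma\ln K)$. This suffices because $C\gtrsim1$.

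*Third potential.* We have $\Psi_3(0)\le(2\ln\alpha+M/m)/\eta_3\lesssim r$.

Let $F_4(x)=\sum_A(P_3x)_A^2$. This form has rank at most $M$. Jensen's inequality and the component $\sigma[\tilde p]$ give $F_4\le M\mathcal E_\pi/\gamma$. Thus
$$\tau(F_4)\le M^2/\gamma,\qquad F_4(v_{ab})\le MR_\pi(a,b)/\gamma\lesssim Mr/\gamma.$$
Consequently,
$$(m\eta_3)^2F_4(v_{ab})\lesssim\frac{c^2M^9\ln^2\alpha}{\gamma r}\le\frac{c^2M^{10}}K\le c^2.$$
The two seminorms are therefore $O(c)$ and $O(c^2)$. Finally, Lemmas 2 and 3 give
$$\langle p,\beta^3\rangle=\eta_3\big[\tau(F_3)+(8M^{-2}+2mp(Z))\tau(F_4)\big]\lesssim\frac{\ln\alpha}r\Big(K+\frac\alpha\gamma\Big)\lesssim\gamma.\qquad∎$$

### A.4 The regret bound

Condition on the past and on $x(t)$. Put $\xi^k=\psi P_kv_{ab}$ and $z^k=\mathbb E\xi^k$. Then $z(t)=\sum_kz^k$ differs from $x(t)$ by a constant vector. Since $|\psi|\le1$, we have $\|\xi^k\|_{(k)}\le1$ and
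$$\mathbb EB_i^k(z^k-\xi^k)\le\mathbb EB_i^k(\xi^k)\le\beta_i^k.$$

Convexity, Taylor's formula and Lemmas 4 and 5 give
$$\begin{aligned}\mathbb E\Psi_k(y^k+\xi^k+4\beta^k)&\le\mathbb E\Psi_k(y^k+\xi^k)+4e^5\langle p,\beta^k\rangle\\&\le\Psi_k(y^k)+\langle p,z^k\rangle+(e/2+4e^5)\langle p,\beta^k\rangle.\end{aligned}$$
Sum over $k$ and over the rounds. The final score vector satisfies
$$\mathbb E\Psi(Y)\le\mathbb E\sum_t\langle p(t),z(t)\rangle+O(r).\tag{9}$$

Next consider the accumulated errors $\Xi^k=\sum_t(z^k-\xi^k-4\beta^k)$. Given any $y$, put $y'=y-4\beta^k$. Since $\|z^k-\xi^k\|_{(k)}\le2$ and $e^2/2<4$, Lemma 4 and convexity give
$$\mathbb E\Psi_k(y'+z^k-\xi^k)\le\Psi_k(y')+4\langle\nabla\Psi_k(y'),\beta^k\rangle\le\Psi_k(y).$$
Hence $\mathbb E\Psi_k(\Xi^k)\le\Psi_k(0)\lesssim r$.

We have $\sum_tz(t)=Y+\sum_k\Xi^k$, and each of $\Psi$ and $\Psi_k$ dominates the maximum coordinate. With (9), this yields
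$$\mathbb E\max_i\sum_t\big(x_i(t)-\langle p(t),x(t)\rangle\big)\lesssim r.$$
By (5), the expected gain in each round is at least $\langle p,x\rangle-4\gamma$. This adds $4\gamma T=4r$ and proves Theorem 1. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Binary rewards that reveal only differences

Given $\mu\in[1/4,3/4]^V$, independently draw $U$ uniform on $[0,1]$ and each $\zeta_i$ uniform on $[-1/4,1/4]$. Set
$$x_i=\mathbf 1\{U\le\mu_i+\zeta_i\}.$$
Then $\mathbb Ex_i=\mu_i$. A proper duel with $d=\mu_a-\mu_b$ returns $\pm1$ with probabilities $h(\pm d)$, where $h(d)=\mathbb E(d+\zeta_a-\zeta_b)_+$. Otherwise it returns $0$.

The three probabilities are positive and twice continuously differentiable on $[-1/3,1/3]$. Compose them with a smooth map from $\mathbb R$ into that interval which has bounded derivatives and is the identity on $[-1/4,1/4]$. This defines laws $\ell_d$ for all real $d$, equal to the true feedback law when $|d|\le1/4$.

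The function $d\mapsto\ln\ell_d(\psi)$ and its first two derivatives are bounded by a universal constant $\kappa$. In particular,
$$\mathrm{KL}(\ell_d\,\|\,\ell_{d'})\le\kappa(d-d')^2/2.$$

Throughout this appendix, $S$ is either $V$ or an independent set with at least two arms. Let $\mu^0$ equal $1/2$ on $S$ and $3/8$ elsewhere.

### B.2 Proof of Theorem 2

Suppose a learner guarantees expected regret at most $\bar r>0$. Under $\mu^0$, its expected number of proper duels is at most $n$, where $n=T$ for $S=V$ and $n=16\bar r$ for independent $S$.

Divide the expected counts of the proper duels by $n$, and add self-duels to obtain a design $\pi$. Apply (1) to the average of $\pi$ and any connected design. This gives $i,j\in S$ and $f\in[0,1]^V$ with
$$f_i=1,\qquad f_j=0,\qquad\mathcal E_\pi(f)\le2/H(S).$$

Let $\varepsilon=\min\{1/16,\sqrt{H(S)/(2\kappa n)}\}$ and consider the means $\mu^0\pm\varepsilon f$. By the chain rule, the divergence from the law of the history under $\mu^0$ to either alternative is at most $1/2$. By Pinsker's inequality, each total variation distance is at most $1/2$. Halve $\varepsilon$, so that each distance is at most $1/4$ and the two alternatives are within $1/2$ of each other.

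Put $\bar f=\frac1{2T}\sum_t(f_{a_t}+f_{b_t})\in[0,1]$. Comparing with arms $i$ and $j$ respectively, the two expected regrets are at least $\varepsilon T(1-\mathbb E_+\bar f)$ and $\varepsilon T\,\mathbb E_-\bar f$. Their sum is at least $\varepsilon T/2$. Therefore
$$\bar r\gtrsim T\min\{1,\sqrt{H(S)/n}\}.$$
Taking $S=V$ and using Lemma 1 gives $\bar r\gtrsim\min\{T,\sqrt{KT}\}$. If $H>0$, taking an independent set that attains $H$ gives $\bar r\gtrsim\min\{T,H^{1/3}T^{2/3}\}$. ∎

### B.3 Two Gaussian comparisons

Let $f$ be convex and Lipschitz, and let $g$ be a standard Gaussian vector. The first lemma is the mirror image of an inequality of Hargé (2004). We include a proof by stochastic localization (Eldan, 2013).

**Lemma 6.** *Let $X$ have density $e^{-\Phi}$, where $\Phi$ is a positive definite quadratic plus a bounded function with two bounded continuous derivatives. If $\nabla^2\Phi\preceq\Lambda$ for a positive definite matrix $\Lambda$, then*
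$$\mathbb Ef(X)\ge\mathbb Ef(\mathbb EX+\Lambda^{-1/2}g).$$

*Proof.* Change coordinates so that $\Lambda=\mathrm{Id}$. Observe the process $sX+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion. Let $X_s$ and $\Gamma_s$ be the conditional mean and covariance of $X$ at time $s$. The filtering equation is $dX_s=\Gamma_s\,d\tilde{\mathsf B}_s$ for a Brownian motion $\tilde{\mathsf B}$, and $X_s\to X$ in $L^2$.

The conditional negative log-density has Hessian at most $(1+s)\mathrm{Id}$. The Cramér–Rao inequality therefore gives $\Gamma_s\succeq(1+s)^{-1}\mathrm{Id}$.

The function $f_s(z)=\mathbb Ef(z+g/\sqrt{1+s})$ is smooth, convex and Lipschitz. By Itô's formula, $f_s(X_s)$ has drift
$$\tfrac12\operatorname{tr}\big[\nabla^2f_s(X_s)\big(\Gamma_s^2-(1+s)^{-2}\mathrm{Id}\big)\big]\ge0.$$
Its expectation is thus nondecreasing. Compare $s=0$ with $s\to\infty$. ∎

The second lemma lets us replace an adaptively chosen design by its average.

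**Lemma 7.** *Let $(N,\Lambda)$ be independent of $g$, where $N$ is a centered random vector and $\Lambda$ is a random positive definite matrix taking finitely many values. Then*
$$\mathbb Ef(N+\Lambda^{-1/2}g)\ge\mathbb Ef\big((\mathbb E\Lambda)^{-1/2}g\big).$$

*Proof.* The statement concerns only the conditional Gaussian laws, so we may change coordinates and assume $\mathbb E\Lambda=\mathrm{Id}$. Since $u^{-1/2}\ge(3-u)/2$, the matrix $D=\mathbb E\Lambda^{-1/2}$ satisfies $D\succeq\mathrm{Id}$.

Jensen's inequality conditional on $g$ bounds the left side below by $\mathbb Ef(Dg)$. As $D^2\succeq\mathrm{Id}$, the vector $Dg$ has the law of $g$ plus an independent centered Gaussian. Apply Jensen's inequality again. ∎

### B.4 Proof of Theorem 3

First assume $T\ge T_0:=C+K\ln K$. Let $c_0$ be a large universal constant. Take an integer $n\ge c_0C(V)$ and put $\varepsilon=\sqrt{C(S)/n}$. Assume also that
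$$n\ge T\quad\text{if }S=V,\qquad n\ge c_0\varepsilon T\quad\text{if }S\text{ is independent}.\tag{10}$$
We show that $\mathcal R_T\gtrsim\varepsilon T$, and then choose $S$ and $n$.

**An auxiliary game.** Let $\pi_0$ be the average of two designs attaining $C(S)$ and $C(V)$ within a factor of two. Fix $o\in S$ and draw
$$\theta=(\varphi^{\pi_0}-\varphi^{\pi_0}_o\mathbf 1)/\sqrt n.$$
On the space $\{\theta_o=0\}$, this Gaussian vector has precision matrix $nL_{\pi_0}$.

Let $\mathcal F_t$ be the history of duels and feedback through round $t$. Define recursively
$$\bar\theta(t)=\mathbb E[\theta\mid\mathcal F_{t-1}],\qquad u(t)=\theta-\bar\theta(t),\qquad\mu(t)=\mu^0+u(t).$$
In the first $n$ proper duels, draw the feedback from $\ell_{\mu_a(t)-\mu_b(t)}$. In all other rounds return $0$. The learner's sampling probabilities cancel in Bayes' formula, so $\bar\theta(t)$ is a fixed function of the history.

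Let $\bar u(t)$ equal $u(t)$ on $S$ and zero elsewhere, and define
$$X_s=\max_{i\in S}\sum_{t\le s}u_i(t)-\frac12\sum_{t\le s}\big(\bar u_{a_t}(t)+\bar u_{b_t}(t)\big).$$
Given $\mathcal F_{t-1}$, the next duel is independent of $\theta$. The second sum in $X_T$ therefore has mean zero.

Given $\mathcal F_T$, the negative log-density of $\theta$ has Hessian at most
$$\Lambda=nL_{\pi_0}+\kappa\sum(e_{a_t}-e_{b_t})(e_{a_t}-e_{b_t})^\top,$$
where the sum runs over the first $n$ proper duels, or all of them if there are fewer. The matrix $\mathbb E\Lambda$ is the Laplacian of a connected network on $G$ of total weight at most $(1+\kappa)n$.

The vector $T^{-1}\sum_tu(t)$ is centered and is an $\mathcal F_T$-measurable translate of $\theta$. Apply Lemma 6 conditionally on $\mathcal F_T$, and then Lemma 7, with $f(z)=\max_{i\in S}z_i$. By the definition of $C(S)$,
$$\mathbb EX_T\ge T\sqrt{\frac{C(S)}{(1+\kappa)n}}=\frac{\varepsilon T}{\sqrt{1+\kappa}}.\tag{11}$$

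**The real environment.** Let $t^*$ be the first round $t\le T$ such that $\|u(t)\|_\infty>1/16$ or $n$ proper duels were played before $t$. If there is no such round, put $t^*=T+1$.

Before $t^*$, generate binary rewards with means $\mu(t)$ as in B.1. From $t^*$ on, give zero to every arm. This is a valid adaptive environment. Before $t^*$ all means lie in $[5/16,9/16]$, so the real and auxiliary games can be coupled to agree until then.

Put $u_S^*=\max_{t\le T,\,i\in S}|u_i(t)|$, and define $u_V^*$ likewise. Since $\theta_o=0$, Gaussian concentration gives $\mathbb E\max_S\theta_i^2\lesssim(\mathbb E\max_S\theta_i)^2$, and the same holds on $V$. Doob's inequality and the choice of $\pi_0$ now give
$$\mathbb E(u_S^*)^2\lesssim\varepsilon^2,\qquad\Pr(u_V^*>1/16)\lesssim C(V)/n\le1/c_0.$$

Let $\delta$ be the probability that $t^*\le T$ and $n$ proper duels precede $t^*$. If $S=V$, then $\delta=0$. If $S$ is independent, each proper duel before $t^*$ contains an arm outside $S$, whose mean is at most $1/2-1/16$.

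Replacing the rewards by their means changes $\mathbb E\mathbb G_{max}$ by at most $\sqrt{2T\ln K}$, by the maximal form of the Azuma–Hoeffding inequality. Hence
$$\mathbb E[\mathbb G_{max}-\mathbb G_{alg}]+\sqrt{2T\ln K}\ge\mathbb EX_{t^*-1}+n\delta/32.$$
Also, $|X_T-X_{t^*-1}|\le2Tu_S^*\mathbf 1\{t^*\le T\}$. By (11) and Cauchy–Schwarz, the right side is at least
$$\frac{\varepsilon T}{\sqrt{1+\kappa}}-c_1\varepsilon T\big(c_0^{-1/2}+\sqrt\delta\big)+\frac{n\delta}{32}$$
for a universal $c_1$ that does not depend on $c_0$.

For independent $S$, condition (10) gives
$$c_1\varepsilon T\sqrt\delta-\frac{n\delta}{32}\le\frac{8c_1^2(\varepsilon T)^2}n\le\frac{8c_1^2}{c_0}\,\varepsilon T.$$
For large $c_0$, both cases yield $\mathcal R_T+\sqrt{2T\ln K}\gtrsim\varepsilon T$. Theorem 2 gives $\mathcal R_T\gtrsim\sqrt{T\ln K}$ because $T\ge T_0$. Thus $\mathcal R_T\gtrsim\varepsilon T$.

**Choice of parameters.** By Lemma 1, $C(V)\lesssim T_0$. Let $c_2$ be a sufficiently large universal constant. Taking $S=V$ and $n=\lceil c_2T\rceil$ gives
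$$\mathcal R_T\gtrsim\sqrt{C(V)T}\gtrsim\sqrt{KT\ln K}.$$

It remains to treat the case $C^{1/3}T^{2/3}\ge\sqrt{KT\ln K}$. Here $C^{1/3}T^{2/3}\ge\max\{C,K\ln K\}\gtrsim C(V)$. Take an independent set $S$ attaining $C$, and $n=\lceil c_2C^{1/3}T^{2/3}\rceil$. All the conditions on $n$ hold, and $\mathcal R_T\gtrsim C^{1/3}T^{2/3}$.

**Short horizons.** If $T<T_0$, let $j=\lceil T_0/T\rceil$, so that $T_0\le jT\le2T_0$. The bound just proved gives $\mathcal R_{jT}\gtrsim T_0\ge jT/2$. Restarting a learner every $T$ rounds shows that $\mathcal R_{jT}\le j\mathcal R_T$, also when rewards are restricted to be binary. Hence $\mathcal R_T\gtrsim T$. ∎
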